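# FINDING A STABLE MATCHING AT THE COST OF THE CHEAPEST AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that must find a stable matching from noisy utilities may certify whichever one is easiest. Its optimal sample cost is therefore the minimum of a nonlinear design problem over exponentially many matchings. We prove that, for scalar queries, the exact audit cost is submodular on the lattice of stable matchings. One minimum cut finds a matching and a sampling design within $1+\varepsilon$ of the optimum. This gives a polynomial-time learner that attains the exact information constant in every strict Gaussian market, with both sides unknown and no uniqueness assumption. Its additive overhead is nearly $n^2$ times the cheapest audit cost, and a factor $n^2$ is necessary. Separate access to the two sides is essential. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient learners cannot attain the constant when partners report together, or come within any constant factor when whole matchings are deployed.

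Keywords: Stable matching; pure exploration; multiple correct answers; submodularity; minimum cut.

## 1 INTRODUCTION

Deferred acceptance finds a stable matching when preferences are known (Gale & Shapley, 1962). When they must be sampled, different stable matchings of one market can need very different amounts of evidence. Anonymous (2027) determines the exact cost $T_M\log(1/\delta)$, as $\delta\downarrow0$, of auditing a supplied stable matching $M$ with error probability $\delta$. A learner free to choose its output should pay only

$$T^*\log(1/\delta),\qquad T^*=\min_{M\text{ stable}}T_M.$$

The question is whether it can do so without enumerating the stable matchings.

The two-sided form of an audit suggests that it can. A pair rejected by its endpoints with margins $a$ and $b$ costs about $\min\{a^{-2},b^{-2}\}$ to rule out. Moving the matching in favour of one side raises one margin and lowers the other, so this cost behaves like an arc in a cut problem. That approximation loses a factor of four. In the exact problem, the two endpoints split the evidence, and observations of an agent's partner serve all of that agent's comparisons.

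We obtain three results. First, the cut structure survives both interactions exactly, because an agent's partner and the number of observations of that partner form a single ordered variable. Second, the resulting design oracle gives an efficient learner with the optimal constant, and we determine its worst-case search overhead up to logarithmic factors. Third, coupling the observations of the two sides makes optimal learning intractable.

**Relation to prior work.** The audit formula and its four-coordinate stopping argument are due to Anonymous (2027). Degenne & Koolen (2019) attain the optimal constant for general problems with several correct answers, but their algorithm ranges over the answer set.

The closest matching result is that of Pagare et al. (2025). They attain the optimal constant when one side's preferences are known and the stable matching is unique. They exclude multiple stable matchings because they regard the outer optimization as combinatorially hard. For Gaussian rewards, we remove uniqueness from their one-sided result and show that the optimization is indeed hard in their two-sided model. Other algorithms have gap-dependent bounds that are not shown to be instance optimal (Hosseini et al., 2024; Basu, 2025; Athanasopoulos et al., 2026).

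Minimum cuts on rotations optimize linear objectives and certain quadratic ones over stable matchings (Irving et al., 1987; Mai & Vazirani, 2018; Faenza et al., 2025). Our objective is itself the value of a design problem, and our cut chooses the design together with the matching. We use standard tools for partial minimization (Topkis, 1978) and submodular labeling (Cohen et al., 2004). The separation of search from verification follows Karnin (2016) and Chen et al. (2017).

## 2 PRELIMINARY

Logs are natural, $[x]_+=\max\{x,0\}$, and $L=\log(1/\delta)$. The letter $C$ denotes a universal constant that may change between lines.

### 2.1 MARKET, ANSWERS, AND OBSERVATIONS

The sides $A$ and $B$ each have $n\ge2$ agents. Agent $v$ has utility $\theta_{vk}$ for partner $k$, giving $d=2n^2$ coordinates. A profile is *strict* if no agent has a tie, and $g(\theta)$ is its smallest within-agent gap. The domain $\Theta$ consists of the strict profiles in $[0,1]^d$.

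For a perfect matching $M$, write $M(v)$ for the partner of $v$. Agent $v$ *rejects* $k$ if the deficit $\theta_{vM(v)}-\theta_{vk}$ is positive. The matching is stable if every pair outside it is rejected by an endpoint. A *stable pair* is one that belongs to some stable matching.

We use three classical facts about strict profiles (Gusfield & Irving, 1989).

- Stable matchings form a lattice. The join $M\vee M'$ gives each $A$-agent its better partner, and the meet $M\wedge M'$ its worse one.
- All stable pairs can be listed in polynomial time.
- *Opposition.* If $M$ is stable, each stable pair outside $M$ is rejected by exactly one endpoint.

**Three observation models.** Observations have independent $\mathcal N(0,1)$ noise. A *scalar query* observes one coordinate. A *pair query* observes both $\theta_{ij}$ and $\theta_{ji}$. A *matching round* observes both coordinates on every edge of a perfect matching. A learner is $\delta$-correct if, on every $\theta\in\Theta$, it stops almost surely and returns a stable matching with probability at least $1-\delta$. Its number of queries or rounds is $\tau$.

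### 2.2 DESIGNS AND THE INFORMATION BENCHMARK

Put $\mathrm{kl}(x,m)=(x-m)^2/2$. Suppose a partner of utility $u$ is observed $z$ times and an alternative of utility $w<u$ is observed $x$ times. The evidence for their order is

$$J(u,z;w,x)=\min_{w\le m\le u}\{z\,\mathrm{kl}(u,m)+x\,\mathrm{kl}(w,m)\}=\frac{(u-w)^2}{2}\,\frac{xz}{x+z}.\tag{1}$$

Set $J=0$ if $w\ge u$ or $x=z=0$. For $N\in\mathbb R_+^d$ and $p=(i,j)\notin M$, define

$$I_{M,p}(N;\theta)=J(\theta_{iM(i)},N_{iM(i)};\theta_{ij},N_{ij})+J(\theta_{jM(j)},N_{jM(j)};\theta_{ji},N_{ji}).\tag{2}$$

Write $\|y\|_N^2=\frac12\sum_eN_ey_e^2$. Then (2) is the squared distance, in this seminorm, from $\theta$ to the set of profiles where neither endpoint rejects $p$. Consequently,

$$\Big|\sqrt{I_{M,p}(N;\theta)}-\sqrt{I_{M,p}(N;\theta')}\Big|\le\|\theta-\theta'\|_N,\tag{3}$$

and the seminorm may be restricted to the four coordinates in (2).

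A *design* for $M$ is a vector $N$ with $I_{M,p}(N;\theta)\ge1$ for every $p\notin M$. One exists exactly when $M$ is stable. Its scalar cost is $|N|=\sum_eN_e$. Pair queries require $N_{ij}=N_{ji}$ and cost $|N|/2$. Matching rounds also require equal row and column sums, and their common value is the cost.

Let $T_M$ be the least cost of a design for $M$, and let $T^*=\min_MT_M$. Superscripts pair and mat mark the last two models. For scalar queries and matching rounds, $T_M$ is the stable audit time of Anonymous (2027).

**Proposition 2.1 (Lower bound).** *In each model, with its own $T^*$, every $\delta$-correct learner and every $0<t<T^*L$ satisfy*

$$\mathbb P_\theta(\tau\le t)\le n!\,(t+1)^d\exp\Big\{-\big(\sqrt L-\sqrt{t/T^*}\big)^2\Big\}.$$

*In particular, $\liminf_{\delta\downarrow0}\mathbb E_\theta\tau/L\ge T^*$.*

The asymptotic statement is due to Degenne & Koolen (2019). Appendix A proves the finite form, which our reductions need.

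## 3 THE AUDIT COST ON THE STABLE LATTICE

This section and the next concern scalar queries.

### 3.1 SUBMODULARITY AND COMPUTATION

**Theorem 3.1 (Submodularity of the exact audit cost).** *For any two stable matchings of a strict profile,*

$$T_{M\vee M'}+T_{M\wedge M'}\le T_M+T_{M'}.$$

*The same holds if $J$ is defined by the minimum in (1) with the divergence of any regular one-parameter exponential family, parametrized by its mean.*

In particular, the cheapest stable matchings form a sublattice.

**Theorem 3.2 (Cheapest audit by minimum cut).** *Given a strict rational profile and $0<\eta\le1$, one minimum-cut computation returns a stable matching and a design for it with $|N|\le(1+\eta)T^*$. The running time is polynomial in the input length and $1/\eta$.*

The choice of matching matters. Any rule that uses only the preference orders, including deferred acceptance from either side, has unbounded ratio $T_M/T^*$ already for $n=5$ (Appendix C.3).

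### 3.2 ONE ORDERED LABEL PER AGENT

Let $U_v$ be the set of utilities that $v$ assigns to its stable partners. A *label* for $v$ is a pair $c=(u,z)$ with $u\in U_v$, $z\ge0$, and

$$z\,\mathrm{kl}(u,w)\ge1\qquad\text{for every }w\in U_v\text{ with }w<u.\tag{4}$$

The label selects the partner of utility $u$ and gives it $z$ observations. Order labels lexicographically. For labelings $c,c'$ of all agents, $c\vee c'$ takes the larger label on $A$ and the smaller on $B$. The meet does the reverse.

The cost of supplying a share $s\in[0,1]$ of the evidence against an alternative of utility $w$ is

$$f(c,w,s)=\inf\{x\ge0:J(u,z;w,x)\ge s\}\in[0,\infty].$$

If $p=(i,j)$ is not a stable pair, set

$$\phi_p(c_i,c_j)=\inf_{0\le s\le1}\{f(c_i,\theta_{ij},s)+f(c_j,\theta_{ji},1-s)\}.\tag{5}$$

For a stable pair, set $\phi_p=0$ if $i$ and $j$ select each other. Use (5) if $u_i-\theta_{ij}$ and $u_j-\theta_{ji}$ have strictly opposite signs, and set $\phi_p=\infty$ otherwise. Finally, let

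$$\Phi(c)=\sum_{v\in A\cup B}z_v+\sum_{p=(i,j)\in A\times B}\phi_p(c_i,c_j).$$

**Theorem 3.3 (Label representation).** *If $\Phi(c)<\infty$, the selected partners form a stable matching $M_c$. Every stable $M$ satisfies $T_M=\inf\{\Phi(c):M_c=M\}$. Every $\phi_p$ is submodular, and remains so if the shares in (5) are restricted to a grid containing $0$ and $1$.*

**Why one order suffices.** The marginal cost of evidence is $1/\mathrm{kl}(w,m)$, where $m$ is the minimizer in (1). More observations of a fixed partner raise $m$ and make evidence cheaper. A better partner observed fewer times could, in principle, move $m$ either way. Stability removes this ambiguity. By opposition, an agent must reject its next stable partner without help, which forces (4) and keeps $m$ above that partner's utility. Evidence therefore becomes cheaper along the whole chain of labels. Appendix B proves all three theorems.

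## 4 AN OPTIMAL LEARNER AND THE PRICE OF SEARCH

For $0<\eta\le1/8$ and stage $k\ge1$, set

$$r_k=\eta2^{(1-k)/2},\qquad m_k=\big\lceil2^{k+2}\eta^{-2}\log(2d/\eta)\big\rceil,\qquad\kappa=2\log(2n^2/\eta),$$

$$\beta_k=\frac{\log(2k^2/(\eta\delta))}{1-\eta},\qquad\Lambda_k=\frac{(\sqrt{\beta_k}+\sqrt\kappa+1)^2}{(1-\eta)^2}.$$

**Algorithm 1** Cut and audit

For $k=1,2,\dots$, using fresh observations at each step:

1. Query every coordinate $m_k$ times. Round the means, within $r_k/2$, to a strict rational profile $\widehat\theta$.
2. Apply Theorem 3.2 to $\widehat\theta$ with accuracy $\eta$, obtaining $(M,N)$. If $|N|>2^k$, go to the next stage.
3. Query each coordinate $e$ exactly $\lfloor\Lambda_kN_e\rfloor+1$ times, obtaining means $\widetilde\theta$. Return $M$ if $I_{M,p}(\Lambda_kN;\widetilde\theta)\ge\beta_k$ for every $p\notin M$.

**Theorem 4.1 (Optimal learning in polynomial time).** *Let $0<\varepsilon\le1$, and take $\eta$ to be a sufficiently small constant multiple of $\varepsilon$. Algorithm 1 is $\delta$-correct, and its computation through query $t$ is polynomial in $n,t,L,1/\varepsilon$. On every $\theta\in\Theta$,*

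$$\mathbb E_\theta\tau\le(1+\varepsilon)T^*L+CT^*\Big[\frac{n^2}{\varepsilon^2}\log\frac n\varepsilon+\log\log(2T^*)\Big].$$

*With $\varepsilon=\min\{1,L^{-1/3}\}$, it satisfies $\lim_{\delta\downarrow0}\mathbb E_\theta\tau/L=T^*$.*

**Why no minimum gap appears.** The estimate $\widehat\theta$ may have the wrong preference orders and the wrong stable lattice. By (3), however, an error of $\eta/\sqrt{T^*}$ per coordinate barely affects any design of cost $O(T^*)$. The learner needs only this accuracy.

**Theorem 4.2 (Price of search).** *For every $n\ge5$, $\delta\le1/4$, and $\delta$-correct scalar learner, some $\theta\in\Theta$ with $T^*\le n^C$ satisfies $\mathbb E_\theta\tau\ge n^2T^*/C$.*

This bound allows unlimited computation. It shows that a uniform guarantee of $O(T^*L)$ requires $L=\Omega(n^2)$. Theorem 4.1 gives such a guarantee once $L\ge n^2\log n+\log\log(2T^*)$. Appendix C proves both results and treats the case where one side is known.

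## 5 COUPLED FEEDBACK MAKES OPTIMALITY INTRACTABLE

Call a learner *$\alpha$-efficient* if it is $\delta$-correct for every input $\delta$, its computation through step $t$ is polynomial in $n,t,L$, and

$$\mathbb E_\theta\tau\le\alpha T^*L+q(n,1/g(\theta))$$

for a fixed polynomial $q$. Here $T^*$ refers to the learner's own model, and reading one bit of an observation takes one unit of time. The polynomial remainder prevents a learner from spreading an exhaustive search over an exponentially long initial phase.

**Theorem 5.1 (Computational barriers).** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $\varepsilon_0>0$ such that no pair-query learner is $(1+\varepsilon_0)$-efficient. With matching rounds, no learner is $\alpha$-efficient for any constant $\alpha$.*

**Why the model matters.** With deficit $\gamma$, one comparison costs $8/\gamma^2$, while two that share their partner observations cost $(6+4\sqrt2)/\gamma^2$. Scalar queries share observations only within an agent, and this discount respects the lattice order. Pair queries also share them between partners, whose interests are opposed. The discount then rewards disagreement between lattice coordinates and encodes Max-Cut. Appendix D gives both reductions.

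Table 1: Factors $\alpha$ for efficient learners.

| Observation model | Attained | Impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
|---|---|---|
| Scalar queries | $1+\varepsilon$ | — |
| Pair queries | $2+\varepsilon$ | $1+\varepsilon_0$ |
| Matching rounds | — | every constant |

The first row follows from Theorem 4.1, since the uniform design $N_e=4/g(\theta)^2$ gives $T^*\le8n^2/g(\theta)^2$. For the second, run Algorithm 1 and discard one response per query. Every pair design is a scalar design, so $T^*\le2T^{*,\mathrm{pair}}$.

## 6 DISCUSSION

Finding a stable matching and designing an audit for a given one are polynomial-time problems in all three models. The models differ in the choice of which matching to audit. This contrasts with best-arm identification in combinatorial semi-bandits, where an efficient offline oracle suffices for efficient asymptotic optimality (Tzeng et al., 2023).

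**Scope.** Theorems 3.1 and 3.3 cover exponential families, while the algorithmic results assume Gaussian noise. We do not determine the best factor for pair queries, or how it grows with $n$ for matching rounds. At fixed confidence, our worst-case bounds on the search overhead differ by logarithmic terms.

**AI Use Statement.** An AI system derived the results and wrote this paper. No experiments were run, and the proofs have not been machine-checked.

## A PROOF OF THE INFORMATION LOWER BOUND

*Proof of Proposition 2.1.* Fix a matching $M$ and a count vector $N$ reachable in at most $t$ steps. Let $E$ be the event of stopping with this output and these counts.

Some $p\notin M$ has $I_{M,p}(N;\theta)\le t/T^*$, since otherwise a multiple of $N$ would be a design of cost below $T^*$. The minimizers in (1) give a nearest profile in $[0,1]^d$ at which neither endpoint rejects $p$. That profile is a limit of profiles in $\Theta$ at which $p$ blocks $M$. Hence, for any $y>t/T^*$, some $\lambda\in\Theta$ makes $M$ unstable and has $y_0=\|\theta-\lambda\|_N^2\le y$.

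Let $\ell$ be the log-likelihood ratio of $\theta$ against $\lambda$. Correctness gives $\mathbb E_\theta[\mathbf 1_Ee^{-\ell}]=\mathbb P_\lambda(E)\le\delta$. For $a>0$, the likelihood ratio of $\theta+a(\theta-\lambda)$ against $\theta$ equals $e^{a\ell-a(1+a)y_0}$ on $E$. Thus $\mathbb E_\theta[\mathbf 1_Ee^{a\ell}]\le e^{a(1+a)y}$. Hölder's inequality yields

$$\mathbb P_\theta(E)\le\big(\mathbb E_\theta[\mathbf 1_Ee^{-\ell}]\big)^{\frac a{1+a}}\big(\mathbb E_\theta[\mathbf 1_Ee^{a\ell}]\big)^{\frac1{1+a}}\le\exp\Big\{-\frac{aL}{1+a}+ay\Big\}.$$

Let $y\downarrow t/T^*$ and take $1+a=\sqrt{LT^*/t}$. Summing over at most $n!\,(t+1)^d$ choices of $(M,N)$ proves the bound. For $t=bT^*L$ with fixed $b<1$, it tends to zero as $L\to\infty$, which gives the asymptotic claim. □

## B PROOFS OF THE LATTICE RESULTS

Sections B.1 and B.2 use only that $\mathrm{kl}(x,\cdot)$ is continuous, vanishes at $x$, and increases strictly away from $x$. They therefore cover exponential families.

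### B.1 EXCHANGING SHARES

**Lemma B.1 (Exchange).** *For labels $c\le c'$ of one agent, any $w$, and $0\le s\le s'\le1$,*

$$f(c,w,s)+f(c',w,s')\le f(c,w,s')+f(c',w,s).\tag{6}$$

*Proof.* Write $c=(u,z)$ and $c'=(u',z')$. We may assume $s<s'$. If $w\ge u$, the right side is infinite, so assume $w<u\le u'$. Solving $J\ge s$ for $x$ gives

$$f(c,w,s)=\sup_{w<m\le u}F(c,s,m),\qquad F(c,s,m)=\frac{s-z\,\mathrm{kl}(u,m)}{\mathrm{kl}(w,m)}.$$

The constraint at $m=w$ follows from the others by continuity. Since $F(c,s,u)\ge0$, negative values can be ignored in these suprema.

Fix $m\in(w,u]$ and $m'\in(w,u']$ with $F(c',s',m')\ge0$. It suffices to bound $S=F(c,s,m)+F(c',s',m')$ by the right side of (6).

If $m\le m'$, exchange the shares:

$$F(c,s',m)+F(c',s,m')-S=(s'-s)\Big(\frac1{\mathrm{kl}(w,m)}-\frac1{\mathrm{kl}(w,m')}\Big)\ge0.$$

Suppose instead that $m>m'$. Then $u=u'$. Indeed, if $u<u'$, condition (4) gives $z'\mathrm{kl}(u',m')\le s'\le1\le z'\mathrm{kl}(u',u)$, which forces $m'\ge u\ge m$. Hence $z\le z'$. The ratio $\rho=\mathrm{kl}(u,\cdot)/\mathrm{kl}(w,\cdot)$ decreases on $(w,u]$, so exchanging the labels gives

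$$F(c,s',m')+F(c',s,m)-S=(z'-z)\big(\rho(m')-\rho(m)\big)\ge0.\qquad\square$$

### B.2 REPRESENTATION AND SUBMODULARITY

*Proof of Theorem 3.3.* Suppose $\Phi(c)<\infty$. If $i\in A$ selects $j$, then $(i,j)$ is a stable pair, and finiteness of its term forces $j$ to select $i$. The selections therefore form a perfect matching $M=M_c$.

For each $p=(i,j)\notin M$, choose a nearly optimal share $s_p$ in (5), and put

$$N_{vM(v)}=z_v,\qquad N_{ij}=f(c_i,\theta_{ij},s_p),\qquad N_{ji}=f(c_j,\theta_{ji},1-s_p).$$

Then $I_{M,p}(N;\theta)\ge s_p+(1-s_p)=1$. So $N$ is a design, $M$ is stable, and $T_M\le\Phi(c)$.

Conversely, let $N$ be a design for $M$, and put $c_v=(u_v,z_v)=(\theta_{vM(v)},N_{vM(v)})$. Consider a stable partner of $v$ with utility $w<u_v$. By opposition, only $v$ rejects this pair, so its term in (2) is at least one. Taking $m=w$ in (1) gives (4). Hence $c_v$ is a label.

Opposition also gives the required signs on stable pairs outside $M$. For any $p\notin M$, let $a_p,b_p$ be the two terms of (2). Since $a_p+b_p\ge1$, the share $s=\min\{a_p,1\}$ shows that $\phi_p\le N_{ij}+N_{ji}$. Thus $\Phi(c)\le|N|$, proving the formula for $T_M$.

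For submodularity, first let $p=(i,j)$ be a pair that is not stable. Take labelings $c,c'$ with shares $s,s'$. Give the share $\max\{s,s'\}$ to $c\vee c'$ and $\min\{s,s'\}$ to $c\wedge c'$. At $i$, the larger label now supplies the larger share. The same holds at $j$, whose larger label lies in $c\wedge c'$ and supplies $1-\min\{s,s'\}$. By Lemma B.1, neither endpoint's total cost increases. Taking infima gives

$$\phi_p(c\vee c')+\phi_p(c\wedge c')\le\phi_p(c)+\phi_p(c').$$

No new share was introduced, so the argument also applies on a grid.

For a stable pair, $\phi_p$ is a sum of three terms. The first is $f(c_i,\theta_{ij},1)$ if $u_i>\theta_{ij}$ and zero otherwise. The second is its analogue for $j$. Both depend on a single label. The third is zero when

$$\operatorname{sgn}(u_i-\theta_{ij})=\operatorname{sgn}(\theta_{ji}-u_j)$$

and infinite otherwise. A join takes the maximum of each side of this equation, and a meet takes the minimum. Its solutions are therefore closed under both operations, so the third term is submodular. □

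*Proof of Theorem 3.1.* Take labelings $c,c'$ of finite cost that select $M,M'$. Submodularity of $\Phi$ makes $\Phi(c\vee c')$ and $\Phi(c\wedge c')$ finite. These labelings select $M\vee M'$ and $M\wedge M'$. Hence $T_{M\vee M'}+T_{M\wedge M'}\le\Phi(c)+\Phi(c')$. Take infima over $c$ and $c'$. □

### B.3 THE MINIMUM CUT

We use the following theorem of Cohen et al. (2004). A sum of unary terms and binary submodular terms on finite chains, given by tables with values in $\mathbb Q_+\cup\{\infty\}$, can be minimized by one minimum cut in a graph of polynomial size.

*Proof of Theorem 3.2.* Let $g$ and $D$ be the smallest and largest within-agent gaps. Since $I_{M,p}\le D^2(N_{ij}+N_{ji})/2$, we have $T^*\ge2/D^2$. The uniform design gives $T^*\le8n^2/g^2$.

Put $Q=\lceil4/\eta\rceil$ and $z_0=1/(QnD^2)$. Restrict shares to multiples of $1/Q$. Restrict labels to those with $z=z_0(1+1/Q)^k\le16n^2/g^2$ for an integer $k\ge0$. Each agent then has polynomially many labels. For $s>0$,

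$$f(c,w,s)=\frac{2s}{(u-w)^2-2s/z}$$

when $w<u$ and the denominator is positive, and $f=\infty$ otherwise. All finite table entries are thus rationals of polynomial length. By Theorem 3.3, one cut minimizes the restricted $\Phi$, and the minimizer yields a design of that cost.

To bound the loss, multiply a cheapest design by $1+1/Q$ and round its $2n$ partner counts up to the grid. Its cost is now at most

$$(1+1/Q)^2T^*+2nz_0\le(1+4/Q)T^*\le(1+\eta)T^*,$$

so these counts lie in the permitted range. The two terms of (2) now satisfy $a_p+b_p\ge1+1/Q$. The grid share $s=\min\{1,\lfloor Qa_p\rfloor/Q\}$ has $s\le a_p$ and $1-s\le b_p$. The corresponding restricted labeling therefore costs at most $(1+\eta)T^*$. □

## C FINITE-CONFIDENCE GUARANTEES

### C.1 THE UPPER BOUND

*Proof of Theorem 4.1.* Condition on the history before the audit in step 3 of stage $k$. For $p\notin M$, let $V_p$ be half the sum of the squared standardized errors of its four audit means. Then $2V_p$ is chi-squared with four degrees of freedom, so

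$$\mathbb P(V_p\ge y)=(1+y)e^{-y}\le a^{-1}e^{-(1-a)y}\qquad(0<a\le1).\tag{7}$$

If $M$ is unstable, fix one blocking pair $p$. Its true information is zero, so (3) bounds its empirical statistic by $V_p$. By (7) with $a=\eta$, the audit accepts with probability at most $\delta/(2k^2)$. These errors sum to less than $\delta$.

Call a stage *good* if $\|\widehat\theta-\theta\|_\infty\le r_k$. A Gaussian union bound shows that this fails with conditional probability at most $2d\,e^{-m_kr_k^2/8}\le\eta$. In a good stage,

$$\|\widehat\theta-\theta\|_{N'}\le\eta\qquad\text{whenever }|N'|\le2^k.\tag{8}$$

This has two consequences.

First, an audit in a good stage accepts with conditional probability at least $1-\eta$. By (3) and (8), every pair has $\sqrt{I_{M,p}(\Lambda_kN;\theta)}\ge(1-\eta)\sqrt{\Lambda_k}$. By (7) with $a=1/2$, all $V_p$ are at most $\kappa$ with probability at least $1-\eta$. On that event, every empirical statistic has square root at least $\sqrt{\beta_k}+1$. The extra unit allows the test to be evaluated conservatively at finite precision.

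Second, an audit in a good stage has

$$|N|\le T':=(1+\eta)(1-\eta)^{-2}T^*\le2T^*.$$

This is immediate if $2^k<T^*$. Otherwise (8) applies to a cheapest true design. Dividing that design by $(1-\eta)^2$ makes it a design under $\widehat\theta$, so step 2 returns $|N|\le T'$.

Let $k_0$ be the least integer with $2^{k_0}\ge2T^*$. Since $T^*\ge2$ on $\Theta$, we have $k_0\ge2$ and $2^{k_0}<4T^*$. Every good stage $k\ge k_0$ runs an audit, so each stage from $k_0$ onward stops with conditional probability at least $1-2\eta\ge3/4$. The probability of reaching stage $k$ therefore satisfies $p_k\le4^{-[k-k_0]_+}$. In particular, the algorithm stops almost surely.

Write $\Lambda=\Lambda_{k_0}$. Then $\Lambda_k\le\Lambda+C[k-k_0]_+$. The inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ gives

$$\Lambda\le(1+C\eta)L+C\eta^{-1}\log(n/\eta)+C\log k_0.$$

The expected cost has three parts.

- Step 1 and the rounding in step 3 cost at most $\sum_kp_kd(m_k+1)\le CT^*n^2\eta^{-2}\log(n/\eta)$.
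- Audits in bad stages cost at most $\sum_kp_k\eta2^k\Lambda_k\le C\eta T^*\Lambda$.
- Let $q_k\le p_k$ be the probability that stage $k$ is reached, is good, and runs an audit. At most one audit accepts, so $(1-\eta)\sum_kq_k\le1$. These audits cost at most $T'\sum_kq_k\Lambda_k\le T'(\Lambda/(1-\eta)+C)$.

Adding the three parts proves the bound. The running time follows from Theorem 3.2. For $\varepsilon=L^{-1/3}$, the excess over $T^*L$ is $O_\theta(L^{2/3}\log L)$, and Proposition 2.1 gives the matching lower limit. □

### C.2 ONE KNOWN SIDE

Suppose the utilities of $B$ are known. Sample and charge only the coordinates of $A$, and put $I_{M,p}=\infty$ whenever the $B$-endpoint rejects $p$. A $B$-label is now just $u\in U_j$. Its cost $f$ is zero if $s=0$ or $w<u$, and infinite otherwise. This function satisfies (6).

If the $B$-agents have distinct first choices, that matching is stable and no query is needed. Otherwise every matching leaves a pair that its $B$-endpoint does not reject, so the lower bounds on $T^*$ used above remain valid. Appendices A, B, and C.1 then apply to the pairs that still need evidence. Theorem 4.1 thus holds with the one-sided optimal constant.

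### C.3 THE PRICE OF SEARCH

*Proof of Theorem 4.2.* We build $\Omega(n^2)$ near ties such that every stable matching depends on one of them, and then widen a single one.

**A schedule of matchings.** Let $r=\lfloor(n-1)/4\rfloor$. A *track* has $2r$ agents of $B$, viewed as positions $1,\dots,2r$, each occupied by an agent of $A$. In phase $k=1,\dots,r$, the agent at position $r+1-k$ moves right by $r$ adjacent swaps. Every agent moves in only one direction, so a dissolved pair never forms again.

Take two tracks and alternate their swaps. Match the remaining agents in permanent couples, of which there is at least one. This gives matchings $M_0,\dots,M_K$ with $K=2r^2$. Call their pairs *scheduled*.

For $1\le t\le K$, let $i_t$ be the agent moving right in swap $t$, and let $j_{t-1}$ be the partner it leaves. Let $(i_0,j_K)$ be a permanent couple. The *probes* are the pairs $p_t=(i_t,j_t)$ for $0\le t\le K$.

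No probe is scheduled, since each joins the two tracks or joins a track to the permanent couple. The probes are also distinct. The mover of phase $k$ on the first track meets positions $r-k+1,\dots,2r-k$ of the second. Its counterpart meets positions $r-k+2,\dots,2r-k$ of the first, followed by position $r-k$, or by $j_K$ if $k=r$.

**Utilities.** A scheduled pair that first appears in $M_t$ has utility $-t$ for its $A$-agent and $t$ for its $B$-agent. Probe $p_t$ has utilities $-t-\xi_t$ and $t+\frac12$, respectively, where $0<|\xi_t|\le\frac14$. All other utilities are distinct values in $[-K-3,-K-2]$. To obtain a profile in $\Theta$, add $K+3$ and divide by $H=2K+4$. Utilities and deficits below are quoted before this rescaling.

Suppose every $\xi_t$ is positive. In $M_t$, dissolved pairs and earlier probes are rejected by their $B$-endpoints. Future pairs and later probes are rejected by their $A$-endpoints. Pairs that are neither scheduled nor probes are rejected by both. All these deficits are at least $1/2$. The one remaining pair, $p_t$, is rejected only by $i_t$, with deficit $\xi_t$. Hence every $M_t$ is stable.

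**Every stable matching depends on a probe.** By opposition, a pair rejected by both endpoints in some stable matching is not a stable pair. This applies to $p_t$ in $M_{t+1}$ for $t<K$, and to every unscheduled pair that is not a probe. It follows that $i_0$ is always matched to $j_K$, which excludes $p_K$. Stable matchings therefore use only scheduled pairs.

Given a stable $M$, let $t$ be the largest index for which $i_t$ has utility at most $-t$ in $M$. The index $0$ qualifies. We claim that $j_t$ does not reject $p_t$. This is clear for $t=K$. If $t<K$ and $j_t$ rejects it, then $j_t$ prefers $M$ to $M_t$. By opposition, its $M_t$-partner $i_{t+1}$ prefers $M_t$ to $M$, and so has utility at most $-(t+1)$ in $M$. This contradicts maximality.

Stability now forces $i_t$ to reject $p_t$. Its utility in $M$ is therefore exactly $-t$, and the deficit is $\xi_t$. Changing the sign of $\xi_t$ makes $p_t$ block $M$.

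**Change of measure.** Put $t_0=Kn^2H^2/16$. Let $\theta^+$ have all gaps equal to $\xi\in(0,1/n)$, and let $\theta^-$ have all gaps equal to $-\xi$. By the preceding paragraph, they share no stable matching. For small enough $\xi$, their laws through time $t_0$ are within $1/8$ in total variation. Therefore

$$\mathbb P_{\theta^+}(\tau\le t_0)\le2\delta+1/8\le5/8.$$

Let $\theta^t$ be $\theta^+$ with $\xi_t$ raised to $1/n$. For $M_t$, a count of $16H^2$ on every coordinate covers all pairs except $p_t$, which needs a further $8n^2H^2$. Hence $T^*(\theta^t)\le40n^2H^2$.

Under $\theta^+$, some coordinate $(i_t,j_t)$ receives at most $t_0/K$ expected queries through time $t_0$. Up to that time, the divergence from $\theta^+$ to $\theta^t$ is at most $t_0/(2Kn^2H^2)=1/32$. Pinsker's inequality gives $\mathbb P_{\theta^t}(\tau\le t_0)\le3/4$. Thus

$$\mathbb E_{\theta^t}\tau\ge t_0/4\ge K\,T^*(\theta^t)/2560,$$

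and $K\ge n^2/32$. □

All the profiles $\theta^t$ have the same preference orders. A rule that sees only those orders returns one matching $M$, which depends on some probe $p_{t'}$. For $t\ne t'$, we have $T_M(\theta^t)\ge2H^2/\xi^2$, while $T^*(\theta^t)$ stays bounded as $\xi\downarrow0$. This proves the claim in Section 3.1.

## D PROOFS OF THE COMPUTATIONAL BARRIERS

### D.1 FROM LEARNING TO APPROXIMATION

**Lemma D.1.** *Suppose an $\alpha$-efficient learner exists, and fix a constant $\alpha'>\alpha$. Then $T^*\le T_0$ can be distinguished from $T^*\ge\alpha'T_0$ in bounded-error randomized polynomial time, for rational profiles with $1/g(\theta)$ and $T_0\ge1$ polynomially bounded in $n$.*

*Proof.* Fix $\alpha<a<b<\alpha'$. Take $L$ to be a sufficiently large polynomial in $n$, and simulate the learner for $bT_0L$ steps. It reads polynomially many bits of the observations, and these can be generated with negligible total-variation error.

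In the first case, $\mathbb E\tau\le aT_0L$, so the learner stops with probability at least $1-a/b$. In the second case, Proposition 2.1 makes this probability tend to zero. A constant number of repetitions distinguishes the cases. □

### D.2 MARKETS FROM DIRECTED GRAPHS

Take a simple digraph whose nodes are *variable* or *fixed*, with no arc between two fixed nodes. Give each arc $e$ a gap $0<\gamma_e\le1/8$. Build a market as follows.

- A fixed node $x$ has a couple $a_x\in A$, $b_x\in B$, who value each other at $1/2$.
- A variable node $x$ has agents $a_x,a_x',b_x,b_x'$. State $0$ matches $a_xb_x$ and $a_x'b_x'$, with utility $1$ for $A$ and $1/2$ for $B$. State $1$ matches them crosswise, with these utilities reversed.
- An arc $e:x\to y$ uses the pair $(a_x,b_y)$. If $y$ is variable, then $a_x$ values this pair at $1/2-\gamma_e$ and $b_y$ values it in $(1/2,3/4]$. If $y$ is fixed, the two utilities are exchanged.
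- All other utilities lie in $[0,1/4]$.

In both reductions, we choose values so that all within-agent gaps are at least inverse polynomial.

An assignment $\sigma$ of states defines a matching $M_\sigma$. Call an arc *cut* if its tail is fixed or in state $1$, and its head is fixed or in state $0$. The pair of a cut arc is rejected by exactly one endpoint, with deficit $\gamma_e$. Every other pair outside $M_\sigma$ has a deficit of at least $1/4$, so a count of $64$ on every coordinate covers all such pairs. In particular, each $M_\sigma$ is stable.

There are no other stable matchings. The pair of an arc with a variable head is rejected by both endpoints when all states are $1$. For a fixed head, this happens when all states are $0$. All other pairs between different nodes are always rejected by both endpoints. Opposition therefore confines stable pairs to single nodes.

### D.3 THE TWO REDUCTIONS

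*Proof of Theorem 5.1.* In each construction, put $\gamma=1/(8n)$, where $n$ is the size of the resulting market.

**Pair queries.** There are constants $c_1>c_2$ for which it is NP-hard to distinguish graphs with a cut of at least $c_1|E|$ edges from graphs with no cut above $c_2|E|$ (Håstad, 2001). Make each vertex a variable node. For each ordered pair $(x,y)$ of adjacent vertices, add a fixed node $o$ and arcs $x\to o\to y$ of gap $\gamma$.

Node $o$ meets $k=\sigma_x+1-\sigma_y$ cut arcs. Each is rejected only by $a_o$ or $b_o$, so their comparisons share the count $z$ of the pair $(a_o,b_o)$. A cut arc with count $h$ needs $1/h+1/z\le\gamma^2/2$. For $k\ge1$, Cauchy–Schwarz gives the least total count as $2(1+\sqrt k)^2/\gamma^2$.

An edge with equal end states therefore costs $16/\gamma^2$, and an edge with unequal states costs $(6+4\sqrt2)/\gamma^2$. Different fixed nodes use disjoint pairs, and covering all remaining pairs costs at most $64n^2=1/\gamma^2$. Thus

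$$\gamma^2T^{*,\mathrm{pair}}=16|E|-(10-4\sqrt2)\,\mathrm{maxcut}+\zeta,\qquad0\le\zeta\le1.$$

For large $|E|$, the two cases differ by a fixed factor above one. Lemma D.1 proves the first claim.

**Matching rounds.** Give arc $e$ weight $w_e=(\gamma/\gamma_e)^2$. Let $W(\sigma)$ be the largest total weight of cut arcs leaving one node or entering one node. This is a directed form of the local cut objective of Charikar et al. (2017). We have

$$2W(\sigma)\le\gamma^2T_{M_\sigma}^{\mathrm{mat}}\le8W(\sigma)+1.\tag{9}$$

For the lower bound, each cut arc needs count at least $2/\gamma_e^2$. Arcs with a common tail share a row, and arcs with a common head share a column. For the upper bound, give each cut arc count $4/\gamma_e^2$, each matched pair count $4W/\gamma^2$, and every pair a further $64$. Then increase entries until all row and column sums equal the largest one.

We reduce from Label Cover. An instance is a bipartite graph on $U\cup V$ with maps $\pi_{u,v}:[R]\to[R]$. An assignment $\ell$ satisfies the edge $uv$ if $\pi_{u,v}(\ell_u)=\ell_v$. For every $k$ there is a constant $R$ for which it is NP-hard to distinguish satisfiable instances from those where every assignment satisfies less than a $1/k^2$ fraction of the edges (Arora et al., 1998; Raz, 1998).

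Following the long-code encoding (Bellare et al., 1998), create a variable node $(x,S)$ for each vertex $x$ and each $S\subseteq[R]$. Add one fixed node $o$ and two kinds of arcs.

- *Light arcs* go from $(x,S)$ to $(x,S\setminus\{r\})$ for each $r\in S$. Their gaps are distinct values in $[\gamma/2,\gamma]$, so their weights lie in $[1,4]$.
- *Heavy arcs* are $o\to(u,[R])$ for $u\in U$, $(v,\varnothing)\to o$ for $v\in V$, and $(u,S)\to(v,S')$ whenever $uv$ is an edge with $\pi_{u,v}(S)\subseteq S'$. Their gaps are distinct values in $[\gamma/(4k),\gamma/(2k)]$, so their weights exceed $k$.

If $\ell$ satisfies every edge, set $\sigma(x,S)=\mathbf 1\{\ell_x\in S\}$. No heavy arc is cut. At most one cut arc leaves each node and at most one enters it, so $W\le4$.

Conversely, suppose $W(\sigma)\le k$, so that no heavy arc is cut. For $u\in U$, the node $(u,[R])$ has state $1$. Choose a minimal $S_u$ with $\sigma(u,S_u)=1$. All its outgoing light arcs are cut, so $|S_u|\le k$. For $v\in V$, similarly choose a maximal $S_v$ with $\sigma(v,S_v)=0$. Its incoming light arcs give $|[R]\setminus S_v|\le k$.

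The heavy arcs force $\pi_{u,v}(S_u)\not\subseteq S_v$ on every edge. Drawing $\ell_u$ uniformly from $S_u$ and $\ell_v$ uniformly from $[R]\setminus S_v$ therefore satisfies each edge with probability at least $1/k^2$.

By (9), it is NP-hard to distinguish $\gamma^2T^{*,\mathrm{mat}}\le33$ from $\gamma^2T^{*,\mathrm{mat}}>2k$. Since $k$ is arbitrary, Lemma D.1 proves the second claim. □
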